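# Near-Optimal Generalization Bounds for Preference Completion from Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the length of the observed lists affects generalization in collaborative preference completion. The data are $n$ rankings, each of $R$ random items out of $d_1$, given by a random one of $d_2$ entities. For the projection loss of Gunasekar, Koyejo and Ghosh, and for every other convex Lipschitz list loss, we prove a uniform generalization bound with complexity term

$$\tilde O\left(\frac{\|X\|_*}{\sqrt{d_1d_2}}\sqrt{\frac{d_1+Rd_2+R^2}{n}}\right).$$

Vector contraction gives $R(d_1+d_2)$ in the numerator. All three of our terms are necessary for this class of losses. The first two are necessary for the projection loss on noiseless total orders, so for that loss the bound is optimal up to logarithms whenever $R\le\max\{d_2,\sqrt{d_1}\}$. The lower bound also shows that the dependence on $R$ originally stated for this problem cannot hold uniformly. For bounded low rank matrices we prove a second bound, which improves on vector contraction even when entities outnumber items.

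## 1 Introduction

In collaborative preference completion, many entities rank small subsets of a common pool of items, and the goal is to predict how they would rank the rest. Gunasekar, Koyejo and Ghosh [1] fit a score matrix $X\in\mathbb R^{d_1\times d_2}$ of small nuclear norm directly to the observed orders. They measure the error on a list by the *projection loss*, the distance from the predicted scores to the score vectors that respect the observed order. Their main theorem states that, for $n$ lists of length $R$ and an estimate normalized to $\|\hat X\|_F=1$, the test loss exceeds the training loss by at most

$$K_1\frac{\|\hat X\|_*\log^{1/4}d}{\sqrt{d_1d_2}}\sqrt{\frac{d\log d}{Rn}}+K_2\sqrt{\frac{\log(2/\delta)}{n}}\tag{1}$$

with probability $1-\delta$. The argument is by uniform convergence, and it leaves two problems.

1. The last term of (1) does not decrease with the dimensions, although the scores on a random list have mean squared norm only $R/(d_1d_2)$. For estimates of low rank, this term dominates.
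2. The first term treats a list as $R$ independent observations. The vector-valued inequality used to derive it contains a sum of $R$ Rademacher complexities, and that factor $R$ is absent from (1). Restoring it, or using Maurer's vector contraction inequality [2], gives a complexity term of order at best

$$\frac{\|X\|_*}{\sqrt{d_1d_2}}\sqrt{\frac{R(d_1+d_2)}{n}}.\tag{2}$$

The loss on a list naturally has scale $\sqrt R$, so (2) shows no benefit from longer lists. We show that there is a benefit and determine its size. Our contributions are as follows.

- We replace $R(d_1+d_2)$ in (2) by $d_1+Rd_2+R^2$, up to logarithms, and we make the confidence term depend on the dimensions (Theorem 1). The result covers arbitrary partial orders, random labels and all convex Lipschitz losses.
- For total or blockwise total orders and bounded matrices of rank $r$, we replace the product $Rrd$ that (2) yields by the sum $rd+Rd_2$, up to a logarithm (Theorem 2).
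- We prove lower bounds that match these results up to logarithms in the ranges described in Section 5. They also show that (1) is false as a uniform statement (Theorem 3).

### 1.1 Notation

We write $\|X\|_*$, $\|X\|_F$ and $\|X\|_\infty$ for the nuclear, Frobenius and entrywise maximum norms. Throughout, $2\le R\le d_1$ and

$$d=d_1+d_2,\qquad D=d_1+Rd_2+R^2,\qquad L=\log(nd),\qquad \Lambda=\log(2R).$$

The letters $c,C,K$ denote positive universal constants that may change between occurrences. Entropy, mutual information and relative entropy are $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$, with natural logarithms.

## 2 Related Work

**Matrix completion.** Srebro and Shraibman [3] and Foygel and Srebro [4] bound the Rademacher complexity of the nuclear norm ball for losses on single entries. Park et al. [5] treat pairwise comparisons. For longer lists, Oh et al. [6] and Negahban et al. [7] obtain recovery rates that improve with the list length, and Wu et al. [8] analyze a listwise likelihood. These listwise results assume a parametric model for the rankings. We assume none.

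**Vector-valued losses.** Vector contraction [2] reduces our problem to the operator norm of a matrix built from $nR$ random signs. That norm is at least of order $\sqrt{nR/\min\{d_1,d_2\}}$, which leads to (2). Tewari and Chaudhuri [9] and Foster and Rakhlin [10] improve the dependence on the output dimension for $\ell_\infty$-Lipschitz losses, but the $\ell_\infty$-Lipschitz constant of the projection loss is itself of order $\sqrt R$. Feldman [11] showed that uniform convergence for convex Lipschitz losses depends on the dimension. Theorem 3(c) adapts his construction.

**Pinning and information bounds.** Revealing a few random coordinates makes the remaining ones nearly independent. This is the pinning lemma of Montanari [12] and Raghavendra and Tan [13]; a version for tuples appears in [14]. We also use Maurey's sampling argument, the representation of matrices by sign vectors from [3], chaining of mutual information [15], and the single-sample and ghost-sample viewpoints of [16, 17]. Our contribution on the technical side is to pin a *training* list, which depends on the learned matrix, and to combine this with convex concentration in place of vector contraction.

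## 3 Preference Completion from Partial Rankings

An observation is $Z=(j,\mathbf i,y)$. Here $j\in[d_2]$ is an entity, $\mathbf i=(i_1,\dots,i_R)$ is a list of distinct items, and $y$ is a label, typically a directed acyclic graph (DAG) on the list. We write $X_Z=(X_{i_1j},\dots,X_{i_Rj})$.

**Definition 1 (Projection loss [1]).** For a DAG $y$ and a margin $\epsilon\ge0$, let

$$\mathcal R_\epsilon(y)=\{z: z_i\le z_k-\epsilon\text{ for every edge }(i,k)\text{ of }y\},\qquad \Phi(x,y)=\min_{z\in\mathcal R_\epsilon(y)}\|x-z\|_2 .$$

**Definition 2 (Convex list loss).** A convex list loss is a function $\phi(x;Z)$ that, for each $Z$, is convex and $1$-Lipschitz in $x\in\mathbb R^R$ with respect to the Euclidean norm.

As the distance to a nonempty closed convex set, $\Phi$ is a convex list loss.

The monotone retargeted estimator of [1] minimizes $\lambda\|X\|_*$ plus half the sum of the squared projection losses of the entities' consolidated rankings. Our upper bounds hold simultaneously for all matrices in the stated classes. In particular, Theorem 1 applies to this estimator for any data-dependent $\lambda$.

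## 4 Generalization Error

**Assumption 1 (Sampling).** The observations $Z_1,\dots,Z_n$ are independent copies of $Z$. The entity $j$ is uniform. Independently of $j$, the list $\mathbf i$ is sampled uniformly without replacement. The label $y$ lies in a finite set and has an arbitrary conditional law given $(j,\mathbf i)$.

We say that the labels come from *fixed orders* if each entity has a fixed ranking of all items, possibly with ties, and $y$ is its restriction to the list. This is the model of [1], where the ranking is that of a monotone transformation of column $j$ of a fixed matrix $\Theta^*+W$.

The generalization error of $X$ is

$$G_\phi(X)=\mathbb E\,\phi(X_Z;Z)-\frac1n\sum_{s=1}^n\phi(X_{Z_s};Z_s).$$

**Theorem 1 (Generalization bound).** *Let $\phi$ be a convex list loss, let Assumption 1 hold, and let $n\ge d_2\log(2d_2)$. With probability at least $1-\delta$, every $X\neq0$ satisfies*

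$$|G_\phi(X)-G_\phi(0)|\le KL^2\Lambda^2\min\left\{\frac{\|X\|_*}{\sqrt{d_1d_2}}\sqrt{\frac{d_1+Rd_2+R^2}{n}},\ \|X\|_F\sqrt{\frac{1+R^2/d_1}{n}}\right\}+K\|X\|_F\left(\sqrt{\frac{R\,t_X}{d_1d_2n}}+\frac{t_X}{n}\right),$$

*where $t_X=\log\big((2+|\log_2\|X\|_F|)/\delta\big)$.*

Under the normalization $\|X\|_F=1$ of [1], we have $t_X=\log(2/\delta)$. For strict total orders $\Phi(0,y)$ is constant, so $G_\Phi(0)=0$. For any DAG, $0\le\Phi(0,y)\le\epsilon R^{3/2}$, so Hoeffding's inequality gives $|G_\Phi(0)|\le\epsilon R^{3/2}\sqrt{\log(2/\delta)/n}$ with probability $1-\delta$.

Up to logarithms, Theorem 1 is never worse than (2), and it is better by a factor $\sqrt{\min\{R,\,d_1/d_2,\,d_1/R\}}$ when this quantity is large. For example, take strict total orders, $d_2=R=\sqrt{d_1}$, and $X$ of bounded rank with $\|X\|_F=1$. Both (1) and (2) are then of order $n^{-1/2}$, while Theorem 1 gives $\tilde O(d_1^{-1/4}n^{-1/2})$.

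In terms of sample size, consider the normalized loss $\Phi/\sqrt R$ on strict orders and the ball $\|X\|_*\le\sqrt{rd_1d_2}$. Uniform accuracy $\tau$ is reached with $\tilde O\big(r(d_1/R+d_2+R)/\tau^2\big)$ lists, whereas (2) requires $r(d_1+d_2)/\tau^2$.

When $d_2\ge d_1$, Section 5 shows that the nuclear norm alone permits no gain over (2). Bounded matrices of low rank do permit one. Let $\mathcal M(r,\alpha)=\{X:\operatorname{rank}X\le r,\ \|X\|_\infty\le\alpha\}$.

**Theorem 2 (Bounded low rank matrices).** *Under Assumption 1 with fixed orders, with probability at least $1-\delta$,*

$$\sup_{X\in\mathcal M(r,\alpha)}|G_\Phi(X)|\le K(\alpha+\epsilon R)\sqrt{\frac{rdL+Rd_2+R\log(2/\delta)}{n}}.$$

Scores in $[-\alpha,\alpha]$ can meet the margin on a strictly ordered list only if $\epsilon R\le4\alpha$. In that range the bound is $\tilde O(\alpha\sqrt{(rd+Rd_2)/n})$, compared with $\alpha\sqrt{Rrd/n}$ from (2). The gain is at least of order $\sqrt{\min\{r,R\}}$, up to a logarithm, at every aspect ratio.

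## 5 Lower Bounds

**Theorem 3 (Lower bounds).** *Let Assumption 1 hold. In (a) and (b), let every entity have the fixed order $1\prec2\prec\dots\prec d_1$, and let $r$ be an integer with*

$$d_2\ge K,\qquad 1\le r\le\min\Big\{d_2,\frac{d_1}{8R}\Big\},\qquad n\ge Kr\Big(d_2+\frac{d_1\log R}{R}\Big).$$

*(a) If $\epsilon\le 1/(10R\sqrt{d_1d_2})$, then*

$$\mathbb E\sup_{\|X\|_F\le1,\ \|X\|_*\le\sqrt r}G_\Phi(X)\ge c\,\frac{\sqrt r}{\sqrt{d_1d_2}}\sqrt{\frac{d_1\log R+Rd_2}{n}}.$$

*(b) If $\epsilon\le\alpha/(20R^{3/2})$, then*

$$\mathbb E\sup_{X\in\mathcal M(r,\alpha)}G_\Phi(X)\ge c\,\alpha\sqrt{\frac{(r+R)d_2}{n}}.$$

*(c) If $R\ge K$ and $n\ge KR$, there are a label distribution and a convex list loss with $\phi(0;Z)=0$ such that*

$$\mathbb E\sup_{\|X\|_*\le\sqrt{d_1d_2}}G_\phi(X)\ge c\sqrt{R^2/n}.$$

Parts (a) and (c) show that each term of $D$ is needed in Theorem 1. For the projection loss itself, part (a) matches the nuclear norm term up to logarithms whenever $R\le\max\{d_2,\sqrt{d_1}\}$. At the largest admissible $r$ it gives $c/\sqrt n$, which matches the Frobenius term up to logarithms when $R\le\sqrt{d_1}$. Part (b) matches Theorem 2 up to $\sqrt L$ when $d_1\le d_2$.

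To compare with (1), fix $r=d_2=\lceil K\rceil$, put $d_1=8Rd_2$, and let $R\to\infty$. The proof of (a) then gives a lower bound $c\sqrt{\log R/n}$ using only matrices with $\|X\|_F=1$. If (1) held simultaneously for those matrices, with universal constants, integrating over $\delta$ would give $O(n^{-1/2})$. Hence (1) fails as a uniform bound. This does not rule out that a particular minimizer generalizes better than the worst matrix of the same norm.

## 6 Conclusion

Longer lists reduce the cost of learning the items. Under a nuclear norm constraint alone, they do not reduce the cost of learning the entities. For convex list losses, the resulting uniform rate is governed by $d_1+Rd_2+R^2$. We have not determined the exact logarithmic factors, or whether the term $R^2$ is needed for the projection loss when $R>\max\{d_2,\sqrt{d_1}\}$.

## References

[1] S. Gunasekar, O. Koyejo, J. Ghosh. Preference completion from partial rankings. NIPS, 2016.

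[2] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[3] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[4] R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.

[5] D. Park, J. Neeman, J. Zhang, S. Sanghavi, I. Dhillon. Preference completion: large-scale collaborative ranking from pairwise comparisons. ICML, 2015.

[6] S. Oh, K. Thekumparampil, J. Xu. Collaboratively learning preferences from ordinal data. NIPS, 2015.

[7] S. Negahban, S. Oh, K. Thekumparampil, J. Xu. Learning from comparisons and choices. JMLR, 2018.

[8] L. Wu, C.-J. Hsieh, J. Sharpnack. SQL-Rank: a listwise approach to collaborative ranking. ICML, 2018.

[9] A. Tewari, S. Chaudhuri. Generalization error bounds for learning to rank: does the length of document lists matter? ICML, 2015.

[10] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.

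[11] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NIPS, 2016.

[12] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[14] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[15] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[16] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. IEEE JSAIT, 2020.

[17] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[18] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

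[19] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[21] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

## Appendix A. Background

Call a random variable $Y$ *$\beta$-subgaussian* if $\mathbb E\exp(Y^2/\beta^2)\le2$. We use the variational inequality

$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g\tag{3}$$

and the following known results.

**F1 (Grothendieck's inequality; see [3]).** If $\|U_i\|_2,\|V_j\|_2\le1$ for all $i,j$, there are jointly distributed random sign vectors $u,v$ with $\langle U_i,V_j\rangle=2\,\mathbb Eu_iv_j$ for all $i,j$.

**F2 (Convex concentration [18]).** Let $x$ have independent coordinates, each confined to an interval of length $\beta$. If $f$ is convex and $1$-Lipschitz, then $f(x)-\mathbb Ef(x)$ is $C\beta$-subgaussian.

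**F3 (Convex distance for permutations [18, Section 5]).** Suppose that for each permutation $\pi$ there is a vector $w\ge0$ with $\|w\|_2\le\beta$ such that $f(\pi)-f(\pi')\le\sum_kw_k\mathbf 1\{\pi(k)\ne\pi'(k)\}$ for all $\pi'$. Then $f-\mathbb Ef$ is $C\beta$-subgaussian under the uniform law.

**F4 (Talagrand–Bousquet [19]).** Suppose $|f|\le b$ and $\mathbb Ef^2\le v$ on a class of functions. Let $S=\sup_f|\mathbb Ef-\frac1n\sum_sf(Z_s)|$. Then $S\le2\mathbb ES+C\sqrt{vt/n}+Cbt/n$ with probability at least $1-e^{-t}$.

**F5 (Bernoulli processes [20, Chapter 5]).** For a finite $T\subset\mathbb R^n$ and independent uniform signs $\sigma_s$, put $b(T)=\mathbb E\max_{t\in T}\sum_s\sigma_st_s$. Clipping all coordinates to $[-\beta,\beta]$ does not increase $b(T)$. If $T\subset[-\beta,\beta]^n$ is $a$-separated in $\ell_2$, then $b(T)\ge c\min\{a\sqrt{\log|T|},\,a^2/\beta\}$.

**F6 (Low rank nets [21, Lemma 3.1]).** For $0<\tau\le1$, the matrices of rank at most $r$ and unit Frobenius norm have a Frobenius $\tau$-net of size at most $(9/\tau)^{(d+1)r}$.

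## Appendix B. Proof of Theorem 1

Subtracting $\phi(0;Z)$, we assume $\phi(0;Z)=0$ and write $G=G_\phi$. The main step is the following bound.

**Proposition 4.** *If $n\ge d_2\log(2d_2)$, then*

$$\mathbb E\sup_{\|X\|_*\le M}|G(X)|\le CL^2\Lambda^2\frac{M}{\sqrt{d_1d_2}}\sqrt{\frac Dn}.$$

The idea is as follows. Lipschitz continuity determines the loss to accuracy $\tau$ once every score is known to accuracy $\tau/\sqrt R$, and this precision is the source of the factor $R$ in (2). If the unknown parts of the scores were independent, F2 would show that accuracy $\tau$ suffices. We obtain enough independence by describing a few random rows more precisely.

### B.1 Decorrelating a training list

**Lemma 5.** *Let $P,P',Q$ be laws on a finite set with $P'\le e^\kappa Q$, where $\kappa\ge1$. Then*

$$\mathrm{KL}(P\|Q)\le2\kappa\,\mathrm{KL}(P\|P')+4\,\mathrm{KL}(P'\|Q).$$

*Proof.* We may assume $P\ll P'$. Put $g=\log(P'/Q)\le\kappa$ on the support of $P'$, so that $\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P')+\mathbb E_Pg$. Applying (3) to $g/\kappa$ and using $e^x\le1+x+x^2$ for $x\le1$ gives

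$$\mathbb E_Pg\le\kappa\,\mathrm{KL}(P\|P')+\mathbb E_{P'}g+\kappa^{-1}\mathbb E_{P'}g^2.$$

For $g\le\kappa$ we have $g^2\le(2+\kappa)(e^{-g}-1+g)$. This follows from the Taylor series when $g\le0$, and from $e^{-g}\ge(2-g)/(2+g)$ when $g\ge0$. Since $\mathbb E_{P'}e^{-g}\le1$, we get $\mathbb E_{P'}g^2\le3\kappa\,\mathbb E_{P'}g$. Finally, $\mathbb E_{P'}g=\mathrm{KL}(P'\|Q)$. ∎

**Lemma 6 (Pinning a dependent list).** *Let $R\le d_1/2$ and $N\ge R$. Let $\mathbb Q$ be a law for $Z=(\mathbf i,y)$ under which $\mathbf i$ is uniform without replacement. Let $F$, $A=(A_i)_{i\le d_1}$ and $Z$ be finitely valued random variables with*

$$\iota=\mathbb E\,\mathrm{KL}(P_{Z|F,A}\|\mathbb Q)<\infty.$$

*Let $s_i\in\Sigma$ be a function of $(F,A_i)$, where $2\le|\Sigma|<\infty$. Independently of these variables and of each other, draw $t$ uniformly from $\{0,\dots,N-1\}$ and $\pi_1,\dots,\pi_N$ uniformly from $[d_1]$. Define*

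$$\mathcal C=\big(F,t,(\pi_l,A_{\pi_l})_{l\le t}\big),\qquad q_i=\Big(1-\frac1R\Big)P_{s_i|\mathcal C}+\frac1R\,\mathrm{Unif}(\Sigma).$$

*Then*

$$\mathbb E\,\mathrm{KL}\Big(P_{s_{i_1},\dots,s_{i_R}|\mathcal C,Z}\,\Big\|\,\bigotimes_{k}q_{i_k}\Big)\le C\log(R|\Sigma|)\Big(1+\iota+\frac{R^2}{N}\Big).$$

*Proof.* Put $\kappa=\log(R|\Sigma|)$, $\mathcal W=(\mathcal C,A)$ and $T_k=(i_1,s_{i_1},\dots,i_k,s_{i_k})$. Let $\mu_k$ be the uniform law on $[d_1]\setminus\{i_1,\dots,i_{k-1}\}$. Since $P_{Z|\mathcal W}=P_{Z|F,A}$, the chain rule gives $\iota=\sum_k\iota_k+\iota_y$, where

$$\iota_k=\mathbb E\,\mathrm{KL}(P_{i_k|\mathcal W,i_{<k}}\|\mu_k),\qquad\iota_y=\mathbb E\,\mathrm{KL}(P_{y|\mathcal W,\mathbf i}\|\mathbb Q_{y|\mathbf i}).$$

Given $(\mathcal C,T_{k-1})$, let $P_k$ be the law of $(i_k,s_{i_k})$, and define

$$P_k'(i,s)=\mu_k(i)\,\mathbb P(s_i=s\mid\mathcal C,T_{k-1}),\qquad Q_k(i,s)=\mu_k(i)\,q_i(s).$$

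The quantity to be bounded is at most the expected divergence of $P_{T_R,y|\mathcal C}$ from the law that draws $Z\sim\mathbb Q$ and then draws the symbols independently from the $q_{i_k}$. Expand this divergence by the chain rule, with $y$ last. By convexity of $\mathrm{KL}$, the term for $y$ is at most $\iota_y$. Since $P_k'\le e^\kappa Q_k$, Lemma 5 bounds the total by

$$\iota_y+2\kappa\sum_k\mathbb E\,\mathrm{KL}(P_k\|P_k')+4\sum_k\mathbb E\,\mathrm{KL}(P_k'\|Q_k).\tag{4}$$

The laws $P_k$ and $P_k'$ are the images, under $(i,\mathcal W)\mapsto(i,s_i)$, of $P_{i_k,\mathcal W|\mathcal C,T_{k-1}}$ and $\mu_k\otimes P_{\mathcal W|\mathcal C,T_{k-1}}$. Also, $(\mathcal C,T_{k-1})$ is a function of $(\mathcal W,i_{<k})$. Data processing therefore gives $\mathbb E\,\mathrm{KL}(P_k\|P_k')\le\iota_k$.

Next, $\mu_k(i)\le2/d_1$ and $-\log(1-1/R)\le2/R$, so

$$\mathbb E\,\mathrm{KL}(P_k'\|Q_k)\le\frac2R+\frac2{d_1}\sum_i\mathrm I(s_i;T_{k-1}\mid\mathcal C)\le\frac2R+\frac2{d_1}\sum_i\mathrm I(A_i;T_R\mid\mathcal C).$$

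Identify a uniform index $i$ with the next pin $\pi_{t+1}$. Averaging over $t$ and using the chain rule, we obtain

$$\frac1{d_1}\sum_i\mathrm I(A_i;T_R\mid\mathcal C)=\frac1N\,\mathrm I(A_{\pi_1},\dots,A_{\pi_N};T_R\mid F,\pi)\le\frac{\mathrm I(A;T_R\mid F)}{N}\le\frac{\iota+R\log|\Sigma|}{N}.$$

The last step uses $\mathrm I(A;\mathbf i\mid F)\le\mathrm I(F,A;Z)\le\iota$. Thus (4) is at most $2\kappa\iota+8+8R(\iota+R\kappa)/N$. Since $N\ge R$, the claim follows. ∎

### B.2 Reduction to one random list

We turn to Proposition 4. Convex list losses are preserved by $\phi\mapsto\phi(\rho\,\cdot)/\rho$, so we may take $M=\sqrt{d_1d_2}$. Both $\sup G$ and $\sup(-G)$ are nonnegative. It therefore suffices to bound $|\mathbb EG(X)|$ when $X$ is an arbitrary function of $Z_1,\dots,Z_n$ with $\|X\|_*\le\sqrt{d_1d_2}$.

Draw further independent observations $Z_{n+1},\dots,Z_{2n}$ and an independent uniform index $\nu\in[2n]$. In B.2–B.4, write $Z=(j,\mathbf i,y)$ for $Z_\nu$, and put $\ell=\phi(X_Z;Z)$. Let $\sigma=1$ if $\nu>n$ and $\sigma=-1$ otherwise. Then

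$$\mathbb EG(X)=2\,\mathbb E[\sigma\ell].$$

Let $\omega$ collect all auxiliary randomness, which is independent of the observations and of $\nu$. A *code* is a finitely valued function of $(Z_1,\dots,Z_n,\omega)$. By independence of the observations, every code $\mathcal C$ satisfies

$$\mathrm I(\mathcal C;Z,\sigma)\le\frac1{2n}\sum_{s=1}^{2n}\mathrm I(\mathcal C;Z_s\mid\omega)\le\frac{\mathrm H(\mathcal C\mid\omega)}{2n}.\tag{5}$$

By the singular value decomposition, $X_{ij}=\langle U_i,V_j\rangle$ with $\sum_i\|U_i\|_2^2\le d_1$ and $\sum_j\|V_j\|_2^2\le d_2$. Let $a_i$ and $b_j$ be the least powers of two that are at least $\max\{1,\|U_i\|_2\}$ and $\max\{1,\|V_j\|_2\}$, respectively. Then

$$\sum_ia_i^2\le5d_1,\qquad\sum_jb_j^2\le5d_2.$$

By the exponential moment bound, the expected maximum of $m$ binomial variables of mean $\mu$ is at most $2\mu+\log m$. Apply this to the numbers of occurrences of the entities, and of the items, in the training sample. For the random list $Z$ this gives

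$$\mathbb Eb_j^2\le C,\qquad\mathbb E\sum_{k}a_{i_k}^2\le C\Big(R+\frac{d_1\log d_1}{n}\Big).\tag{6}$$

If $nR<d_1\log d_1$, then $|\ell|\le b_j(\sum_ka_{i_k}^2)^{1/2}$ and (6) give $\mathbb E|\ell|\le C\sqrt{d_1L/n}$, which proves the proposition. We may therefore assume that the second bound in (6) is $CR$.

### B.3 Predicting the loss from a short code

Let $m_*$ be the integer with $R\le4^{m_*}<4R$. Let $p_-$ be the largest integer power of four below $1/(20Rd_2)$, and let $p_+$ be the least one that is at least $n$. The *precision* $p$ ranges over the $O(L)$ powers of four in $[p_-,p_+]$. Put $\eta=\sqrt{L\Lambda D/n}$.

**Lemma 7.** *For each precision $p$ there are a code $\mathcal C_p$ with $\mathrm H(\mathcal C_p\mid\omega)\le Cnp\eta^2$ and a function $h_p$ of $(\mathcal C_p,Z)$ such that every random variable $\zeta$ with $|\zeta|\le1$ satisfies*

$$\mathbb E\big[|\zeta|\,|\ell-h_p|\big]\le C\sqrt{L\Lambda^3}\left(\sqrt{\mathbb E\zeta^2/p}+\eta\right).$$

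*Moreover, $h_{p_-}=0$.*

*Proof.* **Step 1: sign vectors.** By F1, $X_{ij}=2a_ib_j\,\mathbb E u_iv_j$ for some law of sign vectors depending on $X$. For sign vectors $(u^l,v^l)$, $l\le80nRd_2$, define

$$X_{ij}(t)=\frac{2a_ib_j}{t}\sum_{l\le t}u_i^lv_j^l\quad\text{for integers }t\ge1,\qquad X_{ij}(t)=0\quad\text{for }0<t<1.$$

Sample the vectors independently from that law. Hoeffding's inequality and a union bound show that some realization satisfies

$$|X_{ij}(t)-X_{ij}|\le Ca_ib_j\sqrt{L/t}\tag{7}$$

for all $i,j$ and all powers of four $t\le80nRd_2$. For $t<1$, (7) follows from $|X_{ij}|\le a_ib_j$. Fix such a realization as a function of $X$.

**Step 2: digits.** Fix $p$, and put $\bar p=4^{m_*}p$ and $\gamma_j=b_j\sqrt{L/p}$. For $0\le m\le m_*$, let

$$t_{ij}^m=\min\{4^mpa_i^2,\ \bar pb_j^2\}.$$

Let $w_{ij}^m$ be $X_{ij}(t_{ij}^m)$ rounded down to a multiple of $2^{-m}\gamma_j$. For $m\ge1$, either $t_{ij}^m=t_{ij}^{m-1}$ or $t_{ij}^{m-1}=4^{m-1}pa_i^2$. Hence (7) gives

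$$w_{ij}^m-w_{ij}^{m-1}=2^{-m}\gamma_j\,\xi_{ij}^m,\qquad\xi_{ij}^m\in\Sigma_1:=\{-C_1,\dots,C_1\},$$

for a universal integer $C_1$. It also gives $|w_{ij}^{m_*}-X_{ij}|\le C(a_i+b_j)\sqrt{L/\bar p}$. By (6) and Lipschitz continuity,

$$\mathbb E\big(\ell-\phi(w_Z^{m_*};Z)\big)^2\le CL/p.\tag{8}$$

Define binary words

$$A_i^m=(u_i^l)_{l\le4^mpa_i^2},\qquad B_j=(v_j^l)_{l\le\bar pb_j^2},$$

and write $A^m=(A_i^m)_i$ and $B=(B_j)_j$. The length of a nonempty word determines the corresponding $a_i$ or $b_j$. If either word is empty, then $w_{ij}^{m'}=0$ for all $m'\le m$. Thus $(A_i^m,B_j)$ determines $w_{ij}^0,\dots,w_{ij}^m$ and $\xi_{ij}^1,\dots,\xi_{ij}^m$.

A binary word of expected length $x$ has entropy at most $x\log2+(1+x)\log(1+x)-x\log x$. This function is increasing, concave, and at most $x(2+\log(1+1/x))$. Since $p\ge1/(80Rd_2)$, we obtain

$$\sum_i\mathrm H(A_i^m)\le CL4^mp\,d_1,\qquad\mathrm H(B)\le CLpRd_2.\tag{9}$$

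At $p=p_-$, every $B_j$ is empty.

If $R>d_1/2$, take $\mathcal C_p=(B,A^{m_*})$ and $h_p=\phi(w_Z^{m_*};Z)$. The lemma then follows from (8) and (9). From now on, assume $R\le d_1/2$.

**Step 3: the code.** For $1\le m\le m_*$, put $N_m=4^{2m_*-m}$. Then

$$N_m\ge R,\qquad R^2\le4^mN_m\le16R^2.$$

Independently for each $m$, draw pins as in Lemma 6 with $N=N_m$. Their number and indices belong to $\omega$. The code $\mathcal C_p$ consists of $B$, $A^0$ and, for each $m$, the number of level-$m$ pins, their indices and their words in $A^m$.

By (9), the pins of each level have entropy at most $CL4^mpN_m\le CLpR^2$ given $\omega$. Since $m_*\le C\Lambda$,

$$\mathrm H(\mathcal C_p\mid\omega)\le Cnp\eta^2,\qquad\mathrm H(\mathcal C_p,A^m\mid\omega)\le C4^mnp\eta^2.\tag{10}$$

**Step 4: the predictor.** Let $\mathcal G=(j,B)$, where $j$ is the entity of $Z$. If $B_j$ is empty, set $h_p=0$, which equals $\phi(w_Z^{m_*};Z)$.

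Otherwise $\mathcal G$ determines $b_j$ and $\gamma_j$. Let $s_i^m=(\xi_{ij}^1,\dots,\xi_{ij}^m)$ and

$$q_i^m=\Big(1-\frac1R\Big)P_{s_i^m|\mathcal C_p,j}+\frac1R\,\mathrm{Unif}(\Sigma_1^m).$$

Each $q_i^m$ is a marginal of $q_i^{m_*}$. Given $(\mathcal C_p,Z)$, regard $\phi(w_Z^{m_*};Z)$ as a function of the $R$ digit strings, through

$$w_{i_kj}^{m_*}=w_{i_kj}^0+\gamma_j\sum_{m=1}^{m_*}2^{-m}\xi_{i_kj}^m.$$

Let $Y_m$ be the conditional expectation of this function under $Q=\bigotimes_kq_{i_k}^{m_*}$, given the first $m$ digits of each string. It is defined everywhere because $Q$ has full support. At the true digits, $Y_{m_*}=\phi(w_Z^{m_*};Z)$. Set $h_p=Y_0$, which is a function of $(\mathcal C_p,Z)$. When $B_j$ is empty, put all $Y_m=0$.

**Step 5: the prediction error.** Under $Q$, and given the first $m-1$ digits of each string, the $R$ scores are independent and lie in intervals of length $4C_12^{-m}\gamma_j$. By F2 and Jensen's inequality, $Y_m-Y_{m-1}$ is $C2^{-m}\gamma_j$-subgaussian under $Q$. It depends only on the first $m$ digits of each string.

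Apply Lemma 6 conditionally on $\mathcal G$, with $A=A^m$ and $s_i=s_i^m$. Take $F$ to be $\mathcal C_p$ without its level-$m$ pins, and take $\mathbb Q$ to be the sampling law of $(\mathbf i,y)$ given $j$. Denote the resulting value of $\iota$ by $\iota_m$, a function of $\mathcal G$. By (5) and (10),

$$\mathbb E\iota_m=\mathrm I(F,A^m;Z\mid j)\le C4^mp\eta^2.\tag{11}$$

We have $\log(R|\Sigma_1|^m)\le C\Lambda$ and $R^2/N_m\le4^m$. Lemma 6 and (3) therefore transfer the subgaussian bound to a second moment bound under the true law:

$$\mathbb E\big[(Y_m-Y_{m-1})^2\mid\mathcal G\big]\le C\,\bar b^2\,\frac{L\Lambda}{p}\,(1+4^{-m}\iota_m),\qquad\bar b=b_j\mathbf 1\{B_j\text{ is nonempty}\}.$$

Conditional Cauchy–Schwarz and $|\zeta|\le1$ give

$$\mathbb E\big[|\zeta|\,|Y_m-Y_{m-1}|\ \big|\ \mathcal G\big]\le C\,\bar b\sqrt{\frac{L\Lambda}{p}}\Big(\sqrt{\mathbb E[\zeta^2\mid\mathcal G]}+2^{-m}\sqrt{\iota_m}\Big).$$

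By Cauchy–Schwarz, (6) and (11), the expectation of the right side is at most $C\sqrt{L\Lambda}\,(\sqrt{\mathbb E\zeta^2/p}+\eta)$. Summing over $m\le m_*$ and adding the contribution of (8) proves the lemma. ∎

### B.4 Proof of Proposition 4

For $p>p_-$, let $\zeta_p=\mathbb E[\sigma\mid\mathcal C_p,\mathcal C_{p/4},Z]$. The sign $\sigma$ is uniform and independent of $Z$. Pinsker's inequality, (5) and Lemma 7 give

$$\mathbb E\zeta_p^2\le2\,\mathrm I(\sigma;\mathcal C_p,\mathcal C_{p/4}\mid Z)\le Cp\eta^2.$$

Since $h_{p_-}=0$,

$$\mathbb E[\sigma\ell]=\mathbb E[\sigma(\ell-h_{p_+})]+\sum_{p_-<p\le p_+}\mathbb E[\zeta_p(h_p-h_{p/4})].$$

For the first term, apply Lemma 7 with $\zeta=1$, noting that $p_+^{-1/2}\le\eta$. For each other term, use $|h_p-h_{p/4}|\le|\ell-h_p|+|\ell-h_{p/4}|$ and apply the lemma twice with $\zeta=\zeta_p$. Every term is at most $C\sqrt{L\Lambda^3}\,\eta$ in absolute value, and there are $O(L)$ terms. Hence $|\mathbb EG(X)|\le CL^2\Lambda^2\sqrt{D/n}$. ∎

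### B.5 Completing the proof of Theorem 1

**The Frobenius ball.** Put $\Gamma=L^2\Lambda^2\sqrt{1+R^2/d_1}$. We claim that

$$\mathbb E\sup_{\|X\|_F\le M}|G(X)|\le CM\Gamma/\sqrt n.\tag{12}$$

Let $n_j$ count the training lists of entity $j$, and let $X_j$ be column $j$ of $X$. Let $e_j(X_j)$ and $G_j(X_j)$ be the expected loss and the generalization error within that entity, with $G_j=0$ if $n_j=0$. Then

$$G(X)=\sum_j\frac{n_j}{n}G_j(X_j)+\sum_j\Big(\frac1{d_2}-\frac{n_j}n\Big)e_j(X_j).$$

We have $|e_j(X_j)|\le\|X_j\|_2$ and $\mathbb E\sum_j(n_j/n-1/d_2)^2\le1/n$. So the second sum contributes at most $M/\sqrt n$.

For the first sum, condition on the sampled entities. Let $S_j$ be the maximum of $\rho^{-1}\sup_{\|x\|_2\le\rho}|G_j(x)|$ over the radii $\rho=2^{-l}M$, $0\le l\le\lceil\log_2d_2\rceil$. When $n_j\ge1$, Proposition 4 with one entity bounds the mean of each of these variables by $C\Gamma/\sqrt{n_j}$. By bounded differences, each is $C/\sqrt{n_j}$-subgaussian about its mean. Thus the conditional mean of $S_j^2$ is at most $C\Gamma^2/n_j$.

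Since $|G_j(X_j)|\le(2\|X_j\|_2+M/\sqrt{d_2})S_j$, the first sum is at most $3M(\sum_jn_j^2S_j^2/n^2)^{1/2}$ in absolute value. Taking expectations proves (12).

**All matrices at once.** If $\|X\|_F\le2^k$, the loss is bounded by $2^k$ and has second moment at most $4^kR/(d_1d_2)$. For integers $k$ and $l\ge0$, apply F4 to

- $\{\|X\|_F\le2^k\}$, using (12), with failure probability $c\delta(1+|k|)^{-2}$;
- $\{\|X\|_F\le2^k,\ \|X\|_*\le2^{k+l}\}$, using Proposition 4, with failure probability $c\delta(1+|k|)^{-2}(1+l)^{-2}$.

For small $c$, these probabilities sum to at most $\delta$. Given $X\ne0$, choose the least admissible $k$ and then the least admissible $l$. Then $2^k\le2\|X\|_F$ and $2^{k+l}\le2\|X\|_*$.

The parameter $t$ of F4 is at most $Ct_X$ for the first class and at most $Ct_X+2\log(1+l)$ for the second. The additional term contributes at most $C\|X\|_*(\sqrt{R/(d_1d_2n)}+1/n)$. Since $n\ge d_2$, this is absorbed by the nuclear norm term. ∎

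## Appendix C. Proof of Theorem 2

Put $\kappa=\alpha+\epsilon R$. Although the loss can be as large as $\kappa\sqrt R$, its fluctuations within one entity are only of order $\kappa$.

**Lemma 8.** *Fix an entity with a fixed order, and a matrix with $\|X\|_\infty\le\alpha$. Over the random list, $\Phi(X_Z,y)$ minus its mean is $C\kappa$-subgaussian.*

*Proof.* Write $x_i$ for the entity's score of item $i$. Let $\beta_i\in[R]$ be the index of the tie block of $i$ within the list, and let $\mathbf e_i$ be the standard basis vectors. Then $\mathcal R_\epsilon(y)=\epsilon\beta+\mathcal R_0(y)$. The polar of the cone $\mathcal R_0(y)$ is generated by the vectors $\mathbf e_i-\mathbf e_k$ with $i\prec k$. By duality, $\Phi$ is the maximum of

$$\sum_{i\prec k}f_{ik}\big(x_i-x_k+\epsilon(\beta_k-\beta_i)\big)$$

over all $f\ge0$ for which $v=\sum f_{ik}(\mathbf e_i-\mathbf e_k)$ has $\|v\|_2\le1$.

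Take an optimal $v$, and represent it by an $f$ of least total mass. No item has both incoming and outgoing mass, since mass on $i\to k\to l$ could be moved to $i\to l$. Hence the mass incident to $i$ is $|v_i|$, and the total mass is $\|v\|_1/2\le\sqrt R/2$.

Consider another list, with loss $\Phi'$. Let $J$ be the set of items of the first list at the positions where the two lists differ. Delete all mass incident to $J$. This increases no $|v_i|$, so the remaining mass is feasible for the second list. Each surviving difference $\beta_k-\beta_i$ decreases by at most $|J|$ in the second list. Therefore

$$\Phi-\Phi'\le\sum_{i\in J}\Big((2\alpha+\epsilon R)|v_i|+\frac{\epsilon\sqrt R}{2}\Big).$$

These $R$ weights depend only on the first list and have Euclidean norm at most $2\kappa$. Realize the list as the first $R$ values of a uniform permutation and apply F3. ∎

Let $e_j(X)$ be the expected projection loss for entity $j$, and let $j_s$ be the entity of $Z_s$. Then

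$$G_\Phi(X)=\frac1n\sum_s\big(e_{j_s}(X)-\Phi(X_{Z_s},y_s)\big)+\sum_j\Big(\frac1{d_2}-\frac{n_j}n\Big)e_j(X).$$

By F6 and a discretization of the norm, $\mathcal M(r,\alpha)$ is covered by $e^{CrdL}$ Frobenius balls of radius $\alpha/(2\sqrt n)$. It therefore contains an $(\alpha/\sqrt n)$-net of at most that size. Condition on the entities and apply Lemma 8 with a union bound over this net. With probability at least $1-\delta/2$, the first sum is uniformly at most

$$C\kappa\sqrt{\frac{rdL+\log(2/\delta)}{n}}+\frac{2\alpha}{\sqrt n}$$

in absolute value.

For the second sum, $0\le e_j(X)\le\kappa\sqrt R$. By Cauchy–Schwarz and bounded differences, with probability at least $1-\delta/2$,

$$\sum_j\Big|\frac{n_j}n-\frac1{d_2}\Big|\le\sqrt{\frac{d_2}{n}}+\sqrt{\frac{2\log(2/\delta)}{n}}.$$

Combining the two estimates proves the theorem. ∎

## Appendix D. Proof of Theorem 3

**Lemma 9 (One-sided minoration).** *For every $\theta>0$ there are $K_\theta,c_\theta>0$ with the following property. Let $\mathcal F$ be a finite family with $\mathbb Ef^2\le4h^2$ for all $f\in\mathcal F$ and $K_\theta\le\log|\mathcal F|\le n/K_\theta$. Suppose that all distinct $f,f'\in\mathcal F$ satisfy*

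$$\mathbb P\big(|f|,|f'|\le h/20\big)\ge\theta,\qquad\mathbb P\big(|f|,|f'|\le2h,\ |f-f'|\ge h/2\big)\ge\theta.$$

*Then*

$$\mathbb E\max_{f\in\mathcal F}\Big(\mathbb Ef-\frac1n\sum_sf(Z_s)\Big)\ge c_\theta\,h\sqrt{\frac{\log|\mathcal F|}{n}}.$$

*Proof.* Constants in this proof may depend on $\theta$. Draw $2n$ independent observations $Z_s^\pm$ and independent uniform signs $\sigma_s$, and set $Z_s=Z_s^{\sigma_s}$. Then

$$\sum_s\big(\mathbb Ef-f(Z_s)\big)=o_f+\sum_s\sigma_st_s(f),$$

where

$$o_f=\sum_s\Big(\mathbb Ef-\frac{f(Z_s^+)+f(Z_s^-)}2\Big),\qquad t_s(f)=\frac{f(Z_s^-)-f(Z_s^+)}2.$$

Fix distinct $f,f'$. With probability at least $\theta^2$, $Z_s^-$ lies in the first event of the hypothesis and $Z_s^+$ lies in the second. In that case $|t_s(f)|,|t_s(f')|\le2h$ and $|t_s(f)-t_s(f')|\ge h/5$. By a Chernoff bound and a union bound, with probability at least $3/4$ every pair has at least $\theta^2n/2$ such indices.

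Also, $\mathbb Eo_f^2\le2nh^2$. By Markov's inequality, with probability at least $3/4$, at least half of the functions have $|o_f|\le Ch\sqrt n$.

When both events occur, restrict to those functions, clip the $t_s(f)$ to $[-2h,2h]$, and apply F5. The expected maximum over the signs is at least $ch\sqrt{n\log|\mathcal F|}-Ch\sqrt n$. Otherwise it is at least $o_{f_0}$ for a fixed $f_0$, and $\mathbb E|o_{f_0}|\le2h\sqrt n$. The claim follows when $K_\theta$ is large. ∎

**Two sparse families.** Call the items $i\le d_1/2$ *low* and the others *high*. Put $k=\lfloor d_1/(8R)\rfloor$, so that $k\ge r$ and $k\ge d_1/(16R)$. We construct two families of matrices with entries in $\{0,h\}$, using the Gilbert–Varshamov bound with relative distance $1/4$.

1. Split the entities into $r$ groups of size at least $d_2/(2r)$, and take $k$ disjoint blocks of $4R$ low items. Each group gives score $h$ to exactly one item of each block. Index these choices by a code in $[4R]^{kr}$ of size at least $R^{kr/2}$.
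2. Take $r$ disjoint blocks of $\lfloor k/r\rfloor$ low items. Each entity gives score $h$ to a union of blocks. Index these choices by a code in $\{0,1\}^{rd_2}$ of size at least $e^{rd_2/8}$.

In each family, every matrix has rank at most $r$ and at most $k$ nonzero entries per column. Two distinct matrices of the same family differ in at least $kd_2/8$ entries.

Suppose that $\epsilon R^{3/2}\le h/20$. Then $\Phi$ is within $h/20$ of the zero-margin loss $\Phi_0$. We check the hypotheses of Lemma 9 for $f=\Phi(X_Z,y)$ and $f'=\Phi(X'_Z,y)$. The second moment condition follows from $\mathbb E\|X_Z\|_2^2\le h^2kR/d_1\le h^2/8$.

Let $E_j$ be the union of the supports of column $j$ in $X$ and $X'$. The list avoids $E_j$ with probability at least $1-2kR/d_1\ge3/4$, and then $|f|,|f'|\le h/20$.

Now fix an entry $(i,j)$ at which the matrices differ. The entity is $j$ and the list contains $i$ with probability $R/(d_1d_2)$. Given this, the other items include a high item with probability at least $1/2$, and they meet $E_j$ with probability at most $1/4$. If they include a high item and avoid $E_j$, then $\Phi_0=0$ for one matrix and $\Phi_0\in[h/\sqrt2,h]$ for the other. In that case $|f-f'|\ge h/2$ and $|f|,|f'|\le2h$. These events are disjoint for different entries, so their total probability is at least

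$$\frac{kd_2}{8}\cdot\frac{R}{d_1d_2}\cdot\frac14\ge\frac1{512}.$$

Use whichever family has the larger guaranteed size. The assumptions on $d_2$ and $n$ give the cardinality conditions of Lemma 9, and hence

$$\mathbb E\max_XG_\Phi(X)\ge c\,h\sqrt{\frac rn\Big(\frac{d_1\log R}{R}+d_2\Big)}.\tag{13}$$

**Proof of (a).** Take $h=(kd_2)^{-1/2}\ge\sqrt{8R/(d_1d_2)}$. The assumption on $\epsilon$ gives $\epsilon R^{3/2}\le h/20$. All the matrices have $\|X\|_F\le1$, with equality in the first family, and so $\|X\|_*\le\sqrt r$. The claim is now (13).

**Proof of (b).** Taking $h=\alpha$ in (13) gives the term $\alpha\sqrt{rd_2/n}$.

For the other term, let each of the first $\lfloor d_2/2\rfloor$ columns be either zero or $\alpha$ times the indicator of the low items. Let the remaining columns be zero. Index these matrices, which have rank at most one, by a binary code of relative distance $1/4$ and size at least $e^{cd_2}$.

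Put $h=\alpha\sqrt R/2$. On a nonzero column, a list with $N$ low items has $\Phi_0^2=\alpha^2N(R-N)/R\le h^2$, because the isotonic projection of a nonincreasing vector is constant. Since $\mathbb EN(R-N)\ge R(R-1)/4$, we have $\mathbb E\Phi_0^2\ge h^2/2$. Thus $\Phi_0\ge0.6h$ with probability at least $0.14$.

The columns that are always zero supply the first event of Lemma 9. The columns on which two matrices differ supply the second. The lemma gives $c\alpha\sqrt{Rd_2/n}$.

**Proof of (c).** Following [11], choose $\mathcal B\subset\{\pm1\}^{d_1}$ of size $\lfloor e^{R/100}\rfloor$ with pairwise inner products at most $d_1/4$. A random choice succeeds with positive probability, by Hoeffding's inequality. Let $y$ be a uniformly random subset of $\mathcal B$, independent of $(j,\mathbf i)$, and set

$$\phi(x;Z)=\max\Big(\{0\}\cup\Big\{\frac{\langle u_{\mathbf i},x\rangle}{\sqrt R}-\frac{\sqrt R}2:u\in y\Big\}\Big).$$

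This is a convex list loss with $\phi(0;Z)=0$.

For $u\in\mathcal B$, the matrix $u\mathbf 1^\top$ has nuclear norm $\sqrt{d_1d_2}$. With $h=\sqrt R/2$, its loss lies in $[0,h]$. The loss equals $h\,\mathbf 1\{u\in y\}$ unless some $u'\ne u$ in $\mathcal B$ has $\langle u_{\mathbf i},u'_{\mathbf i}\rangle>R/2$. By Hoeffding's inequality for sampling without replacement, this exception has probability at most $|\mathcal B|e^{-R/32}$. For $R\ge K$, Lemma 9 therefore applies with $\theta=1/5$ and gives $ch\sqrt{R/n}$, which is of order $\sqrt{R^2/n}$. ∎
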